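# A short proof of block bootstrap consistency for mean squared error in kernel regression with dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall, Lahiri and Polzehl showed that the block bootstrap estimates the mean squared error of a kernel or local linear smoother to first order, uniformly over interior points and over bandwidths of optimal order. Their errors are sampled, possibly very densely, from an exponentially mixing stationary process with all moments finite. We give a short and complete proof, under their conditions on block length and sampling rate and with weaker conditions on smoothness and on one pilot bandwidth. An identity for quadratic forms reduces the problem to unweighted sums over intervals, and one moment inequality controls these sums. For local linear weights that are nonsingular at the boundary, and their range of pilot bandwidths, the integrated version of the theorem extends to the whole design interval. The pointwise version in general does not.

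*Key words and phrases.* Bandwidth choice, block bootstrap, bounded variation, local linear smoothing, mean squared error, strong mixing.

## 1. Introduction

Correlated errors can badly mislead cross-validation in nonparametric regression [Altman (1990), Chu and Marron (1991), Hart (1991)]. Hall, Lahiri and Polzehl (1995), cited below as HLP, proposed choosing the bandwidth by minimizing a block bootstrap estimate of mean squared error. Their main result, Theorem 2.2 of that paper, states that the estimate is correct to first order, uniformly in the location $x$ and bandwidth $h$, even when the range of dependence grows with the sample.

The proof outlined in HLP works with linear and quadratic statistics whose coefficients depend on $(x,h)$. It requires three calculations of moments of arbitrary order, a second level of blocking, and a truncation argument for the mean of the quadratic statistic. The moment bounds hold for one pair $(x,h)$ at a time, and must still be converted into bounds on a supremum.

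In this note we remove the kernel weights first. The value of any quadratic form at a weight vector is bounded in terms of the total variation of that vector and the values of the form at indicators of intervals (Lemma 3.1). Hence the bootstrap need only reproduce the variances of unweighted sums over intervals. Since resampled blocks are independent, intervals inside a single block suffice. There are at most $n^2$ of these and none involves $x$ or $h$, so uniformity needs no further argument. The only result we quote is Davydov's covariance inequality. Section 2 states the results and Section 3 proves them. We do not treat HLP's separate theorem on cross-validation.

The ingredients have a long history. The identity behind Lemma 3.1 expresses the variance of a contrast through the variogram [see Cressie (1993)]. Summation by parts was applied to long-run variance estimators by Kiefer and Vogelsang (2002), and to trend smoothers by Wu and Zhao (2007). Lemma 3.2 is an inequality of the type due to Yokoyama (1980), proved by the largest-gap argument of Doukhan and Louhichi (1999). From HLP we retain the division into bias and variance, the use of centring to control the bootstrap mean, the replacement of residuals by errors, and the use of high moments. Block resampling goes back to Hall (1985), Carlstein (1986) and Künsch (1989), and oversmoothed pilot estimators were used by Härdle and Marron (1991). Bühlmann (1998) and Friedrich, Smeekes and Urbain (2020) justified other bootstrap schemes for kernel trend estimators, with a view to confidence bands. We know of no proof of the present theorem other than that in HLP.

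## 2. Main results

### 2.1. Model and mean squared error

We observe $Y_i=m(x_i)+\varepsilon_i$ for $1\le i\le n$, where $x_i=(i+c)/n$ for a constant $c$, $\varepsilon_i=Z(\lambda x_i)$ and $\lambda=\lambda_n\to\infty$. The following assumptions hold throughout.

**(A1)** The function $m$ has two continuous derivatives on $[0,1]$.

**(A2)** The kernel $K$ has bounded variation and vanishes outside $[-A,A]$. It is of second order: $\int K=1$, $\int uK(u)\,du=0$ and $\int u^2K(u)\,du=2\kappa\ne0$.

**(A3)** The process $Z$ is stationary, with mean zero, autocovariance $\gamma$ and all moments finite. The mixing coefficient of $\sigma\{Z(s):s\le a\}$ and $\sigma\{Z(s):s\ge a+t\}$ is at most $C_1e^{-C_2t}$ for all $a$ and all $t>0$, where $C_1,C_2>0$.

Here the mixing coefficient of two $\sigma$-fields is the supremum of $|P(F\cap G)-P(F)P(G)|$ over events $F$ in the first and $G$ in the second.

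The estimator is $\hat m(x)=\sum_iw_i(x)Y_i$. With $s_k=\sum_jK\{(x-x_j)/h\}(x-x_j)^k$, the weights are either the Nadaraya–Watson weights

$$w_i(x)=K\{(x-x_i)/h\}/s_0 \tag{2.1}$$

or the local linear weights of Fan (1993),

$$w_i(x)=K\{(x-x_i)/h\}\,\frac{s_2-(x-x_i)s_1}{s_0s_2-s_1^2+n^{-2}}. \tag{2.2}$$

For a fixed interval $\mathscr I\subseteq(0,1)$ of length $|\mathscr I|>0$, put

$$\mathrm{MSE}(x)=E\{\hat m(x)-m(x)\}^2,\qquad \mathrm{MISE}=|\mathscr I|^{-1}\int_{\mathscr I}\mathrm{MSE}(x)\,dx .$$

HLP omit the factor $|\mathscr I|^{-1}$. It is needed because their estimator of MISE is an average over $\mathscr I$, and it has no effect on bandwidth choice. Fix any $0<C_3<C_4<\infty$, and define

$$\Lambda=\min(n,\lambda),\qquad h_0=\Lambda^{-1/5},\qquad H_n=[C_3h_0,C_4h_0],\qquad \sigma_n^2=\sum_{j=-\infty}^{\infty}\gamma(\lambda j/n).$$

We shall use the following counterpart of HLP's expansion of mean squared error.

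**Theorem 2.1.** *Under* (A1)–(A3), *for each $\delta>0$,*

$$\mathrm{MSE}(x)=\frac{\sigma_n^2}{nh}\int K^2+\kappa^2h^4m''(x)^2+o(\Lambda^{-4/5}) \tag{2.3}$$

*uniformly in $x\in(\delta,1-\delta)$ and $h\in H_n$.*

### 2.2. Consistency of the block bootstrap

Let $\hat m_1$ and $\hat m_2$ be the versions of $\hat m$ with pilot bandwidths $h_1$ and $h_2$. Let $x_{n_1},\dots,x_{n_2}$ be the $N$ design points in $\mathscr I$, and write $\sum'$ for a sum over their indices. The centred residuals are

$$\hat\varepsilon_i=Y_i-\hat m_1(x_i)-N^{-1}\sum\nolimits'\{Y_j-\hat m_1(x_j)\},\qquad n_1\le i\le n_2 .$$

They contain $N_1=N-l+1$ blocks of $l$ consecutive terms. Draw blocks independently and uniformly from these, concatenate them, and call the first $n$ terms $\varepsilon_1^*,\dots,\varepsilon_n^*$. Write $E^*$ and $\operatorname{var}^*$ for mean and variance given the data, and set

$$\hat m^*(x)=\sum_iw_i(x)\{\hat m_2(x_i)+\varepsilon_i^*\},$$

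$$\widehat{\mathrm{MSE}}(x)=E^*\{\hat m^*(x)-\hat m_2(x)\}^2,\qquad \widehat{\mathrm{MISE}}=N^{-1}\sum\nolimits'\widehat{\mathrm{MSE}}(x_i).$$

We require that, for some $C_5,C_6,\eta>0$,

$$h_1=C_5h_0,\qquad C_6\Lambda^{\eta}h_0\le h_2\to0,\qquad \frac n{\lambda l}+\frac l{nh_1}+\frac{n^\eta}{\lambda}\to0. \tag{2.4}$$

**Theorem 2.2.** *Assume* (A1)–(A3) *and* (2.4), *and let the closure of $\mathscr I$ lie in $(0,1)$. Then, for either choice of weights and each $\delta>0$,*

$$\sup_{h\in H_n}\ \sup_{\delta<x<1-\delta}\big|\widehat{\mathrm{MSE}}(x)-\mathrm{MSE}(x)\big|=o_p(\Lambda^{-4/5}), \tag{2.5}$$

$$\sup_{h\in H_n}\big|\widehat{\mathrm{MISE}}-\mathrm{MISE}\big|=o_p(\Lambda^{-4/5}). \tag{2.6}$$

This contains Theorem 2.2 of HLP. They assume in addition that $m''$ is Hölder continuous with exponent $\alpha\in(0,1)$, that $h_2=o(\Lambda^{-1/5+\alpha/10})$ and that $\lambda/n$ has a limit. They also impose further conditions on $K$ and $\gamma$.

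The consequence for bandwidth choice is as in HLP. If $m''(x)\ne0$, then $\Lambda^{4/5}$ times the leading part of (2.3), as a function of $h/h_0$, has second derivative bounded below by a positive constant. So the ratio of minimizers over $H_n$ of $\widehat{\mathrm{MSE}}(x)$ and $\mathrm{MSE}(x)$ tends to 1 in probability. The same holds for the integrated criteria if $\int_{\mathscr I}(m'')^2>0$.

### 2.3. Edge effects

HLP remark after their theorem, without proof, that local linear weights allow $\mathscr I=(0,1)$ and $\delta=0$. We show that this is right for (2.6) but wrong for (2.5). Put

$$\nu_k(s)=\int_{-\infty}^su^kK(u)\,du,\qquad D=\nu_0\nu_2-\nu_1^2.$$

Call $K$ *nonsingular at the boundary* if $D(s)\ne0$ for all $s\ge0$, and likewise for the reflected kernel $K(-u)$. This says that the limiting local linear fit is well defined near both endpoints. It holds for every nonnegative kernel satisfying (A2).

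**Theorem 2.3.** *Assume* (A1)–(A3) *and* (2.4). *Use the weights* (2.2), *with $K$ nonsingular at the boundary and all design points in $[0,1]$, and allow $\mathscr I$ to reach one or both endpoints.*

(i) *Result* (2.5) *holds for each $\delta>0$. Result* (2.6) *holds if $h_2=o(\Lambda^{-1/10})$, and so for all pilot bandwidths allowed by HLP.*

(ii) *If $m(x)=x^2$ and $K(u)=\frac{35}{32}(1-u^2)_+^3$, then* (2.5) *is false for $\delta=0$.*

A related mismatch of boundary bias constants, for a different local polynomial bootstrap, appears in Cavaliere, Gonçalves, Nielsen and Zanelli (2025).

## 3. Proofs

We take $n$ large and write $C$, $C(p)$ for positive constants not depending on $n$, $x$ or $h$. The letters $J$ and $W$ denote intervals of integers. We write $|J|$ for the size of $J$, $1_J$ for its indicator vector, and $z(J)=\sum_{i\in J}z_i$ for any sequence $z$. The range of dependence of the errors is measured by

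$$\rho=\max(1,n/\lambda)=nh_0^5 .$$

In particular, $(nh_0)^{-1}\le\rho/(nh_0)=h_0^4=\Lambda^{-4/5}$.

Davydov's inequality [Hall and Heyde (1980), Corollary A.2] states that if $X$ and $X'$ are measurable with respect to two $\sigma$-fields with mixing coefficient $\alpha$, then

$$|\operatorname{cov}(X,X')|\le8\alpha^{1/2}\|X\|_4\|X'\|_4. \tag{3.1}$$

For $a\in\mathbb R^n$ let $V(a)=\sum_{j=0}^n|a_j-a_{j+1}|$, where $a_0=a_{n+1}=0$.

**Lemma 3.1.** *If $Q$ is any quadratic form on $\mathbb R^n$ and $a$ vanishes outside $W\subseteq\{1,\dots,n\}$, then*

$$|Q(a)|\le\tfrac12V(a)^2\max_{J\subseteq W}|Q(1_J)|.$$

**Proof.** For $0\le j\le n$, put $d_j=a_j-a_{j+1}$ and let $f_j$ be the indicator of $W\cap[1,j]$. Then $a=\sum d_jf_j$ and $\sum d_j=0$. Expanding $Q(f_j-f_k)$ therefore gives

$$Q(a)=-\tfrac12\sum_{j,k}d_jd_k\,Q(f_j-f_k).$$

Each $f_j-f_k$ is zero or $\pm1_J$ for some $J\subseteq W$. □

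Say that a sequence $X_i$ *mixes on the scale* $r\ge1$ if the mixing coefficient of $\sigma\{X_i:i\le j\}$ and $\sigma\{X_i:i\ge j+d\}$ is at most $Ce^{-d/(Cr)}$ for all $j$ and all $d\ge0$. By (A3), the errors mix on the scale $\rho$.

**Lemma 3.2.** *Let $X_1,\dots,X_k$ have mean zero, mix on the scale $r$, and satisfy $\max_i\|X_i\|_q\le C(q)$ for all $q$. Then, for every even $p$,*

$$\|X_1+\dots+X_k\|_p\le C'(p)(rk)^{1/2},$$

*where $C'(p)$ depends only on $p$ and the constants in the hypotheses.*

**Proof.** For integers $p\ge1$, let $G_p=\sum_{i_1\le\dots\le i_p}|E(X_{i_1}\cdots X_{i_p})|$. Thus $G_1=0$. For $p\ge2$, cut each product at a largest gap $d=i_{q+1}-i_q$ and apply (3.1) and Hölder's inequality to the two factors. At most $pk(d+1)^{p-2}$ tuples have largest gap $d$, so

$$G_p\le\sum_{q=1}^{p-1}G_qG_{p-q}+C(p)\,k\sum_{d=0}^{k-1}(d+1)^{p-2}e^{-d/(2Cr)} .$$

Since $(d+1)^{p-2}\le k^{p/2-1}(d+1)^{p/2-1}$, the last term is $O\{(rk)^{p/2}\}$. By induction, so is $G_p$. Finally, $E(\sum X_i)^p\le p!\,G_p$. □

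The third lemma records standard facts about the weights. With bandwidth $t$ in place of $h$, write

$$S_tf(x)=\sum_iw_i(x)f(x_i),\qquad K_tf(x)=\int K(u)f(x-tu)\,du.$$

The vector $w=(w_i(x))$ vanishes outside the *window* $\{i:|x-x_i|\le At\}$.

**Lemma 3.3.** *Let $t\to0$ and $h_0=O(t)$. Uniformly in $x\in[2At,1-2At]$,*

$$V(w)=O\{(nt)^{-1}\},\qquad \sum|w_i|=O(1), \tag{3.2}$$

*and $nt\sum w_i^2\to\int K^2$. If $|f|+|f'|\le C$ on $[x-At,x+At]$, then also*

$$S_tf(x)=K_tf(x)+O(h_0^4). \tag{3.3}$$

**Proof.** Put $u_i=(x-x_i)/t$ and $\mu_k=(nt)^{-1}\sum u_i^kK(u_i)$. The two kinds of weights are

$$\frac{K(u_i)}{nt}\cdot\frac1{\mu_0}\qquad\text{and}\qquad\frac{K(u_i)}{nt}\cdot\frac{\mu_2-\mu_1u_i}{\mu_0\mu_2-\mu_1^2+(nt)^{-4}}. \tag{3.4}$$

A Riemann sum differs from the integral by at most the mesh times the variation of the integrand. Here the mesh is $(nt)^{-1}=O(h_0^4)$, so $(\mu_0,\mu_1,\mu_2)=(1,0,2\kappa)+O(h_0^4)$. In both cases, therefore, $w_i=(nt)^{-1}K(u_i)(1+b_0+b_1u_i)$ with $b_0,b_1=O(h_0^4)$ not depending on $i$. This gives (3.2). The other claims follow from the Riemann sums for $K(u)^2$ and $K(u)f(x-tu)$. □

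**Proof of Theorem 2.1.** Let $x\in[2Ah,1-2Ah]$. By (3.3) and Taylor's theorem, the bias is

$$S_hm(x)-m(x)=\kappa h^2m''(x)+o(h_0^2).$$

By (3.1), $|\gamma(s)|\le Ce^{-|s|/C}$. Hence $\sigma_n^2=O(\rho)$ and, for every $J$,

$$\big|\operatorname{var}\varepsilon(J)-\sigma_n^2|J|\big|\le\sum_j|j|\,|\gamma(\lambda j/n)|\le C(n/\lambda)^2, \tag{3.5}$$

because $\sum_{j\ge1}je^{-bj}\le b^{-2}$ for all $b>0$. Apply Lemma 3.1 to $Q(a)=\operatorname{var}(\sum a_i\varepsilon_i)-\sigma_n^2\sum a_i^2$. By (3.2), $Q(w)=O\{(\lambda h_0)^{-2}\}$, so

$$\operatorname{var}\hat m(x)=\sigma_n^2\sum w_i^2+O(h_0^8). \tag{3.6}$$

Since $nh\sum w_i^2\to\int K^2$, we obtain (2.3). □

**Proof of Theorem 2.2.** All estimates will be uniform in $h\in H_n$ and in $x\in T_n=[3Ah_2,1-3Ah_2]$. This set eventually contains $(\delta,1-\delta)$ and $\mathscr I$. By (2.4), $h=o(h_2)$, $N_1\sim n|\mathscr I|$, and

$$\rho\le l=o(nh_0),\qquad (n/\lambda)^2+l^2h_0^4=o(\rho l). \tag{3.7}$$

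Suppose that each of at most $n^2$ random variables has $L^p$ norm at most $C(p)$, for every even $p$. Their largest absolute value then has $L^p$ norm at most $C(p)n^{2/p}$. By (2.4), $n$ is bounded by a fixed power of $h_0^{-1}$. Therefore

$$\text{such a maximum is }o_p(h_0^{-\theta})\text{ for every }\theta>0. \tag{3.8}$$

By Lemma 3.2, this applies to

$$R=\max_{\emptyset\ne J\subseteq\{1,\dots,n\}}|\varepsilon(J)|\big/(\rho|J|)^{1/2}.$$

*Step 1: Residuals.* Put $e_i=\hat\varepsilon_i-\varepsilon_i$ and $z_i=m(x_i)-\hat m_1(x_i)$. With bars denoting averages over $n_1\le i\le n_2$, we have $e_i=(z_i-\bar z)-\bar\varepsilon$. Theorem 2.1 at the bandwidth $h_1$, together with Lemma 3.2, gives

$$E\sum\nolimits'e_i^2\le\sum\nolimits'Ez_i^2+NE\bar\varepsilon^2=O(nh_0^4+\rho)=O(nh_0^4). \tag{3.9}$$

Each $E^*\varepsilon_j^*$ is the average of $N_1$ consecutive residuals. As $\sum'\hat\varepsilon_i=0$, it equals $-N_1^{-1}$ times the sum of the other $l-1$ residuals, whose indices form at most two intervals. Using the Cauchy–Schwarz inequality for the $e_i$, we get

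$$M:=\max_j|E^*\varepsilon_j^*|\le\frac{2R(\rho l)^{1/2}+(l\sum'e_i^2)^{1/2}}{N_1}=O(Rh_0^3)+O_p(h_0^{5/2})=o_p(h_0^2). \tag{3.10}$$

*Step 2: Bias.* Apply Lemma 3.1 to $Q(a)=(\sum a_i\varepsilon_i)^2$ and the weights of $\hat m_2$. On $[2Ah_2,1-2Ah_2]$ this gives

$$|\hat m_2-S_{h_2}m|\le\frac{CR(\rho nh_2)^{1/2}}{nh_2}=CRh_0^2(h_0/h_2)^{1/2}=o_p(h_0^2), \tag{3.11}$$

by (3.8) and the bound $h_0/h_2=O(h_0^{5\eta})$. By (3.3), it follows that $\hat m_2-m=g+o_p(h_0^2)$ uniformly on that interval, where $g=K_{h_2}m-m$. There $g$ and $g'$ are uniformly bounded, and $g''=K_{h_2}m''-m''\to0$ uniformly.

The bootstrap bias $E^*\hat m^*(x)-\hat m_2(x)$ minus the true bias $S_hm(x)-m(x)$ equals

$$S_h(\hat m_2-m)(x)-(\hat m_2-m)(x)+\sum w_i(x)E^*\varepsilon_i^* .$$

By (3.2), (3.3) and (3.10), this is $K_hg(x)-g(x)+o_p(h_0^2)$. Taylor's theorem gives $|K_hg(x)-g(x)|\le Ch^2\sup|g''|=o(h_0^2)$. Since the true bias is $O(h_0^2)$, the squared biases differ by $o_p(h_0^4)$.

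*Step 3: Variance.* Write the first resampled block as $(\hat\varepsilon_{U+1},\dots,\hat\varepsilon_{U+l})$, with $U$ uniform on $\{n_1-1,\dots,n_2-l\}$. For $J\subseteq\{1,\dots,l\}$, consider the centred variables

$$X_i=\{\varepsilon(i+J)^2-\operatorname{var}\varepsilon(J)\}/(\rho l).$$

By Lemma 3.2, their moments of each order are uniformly bounded. They mix on the scale $l$, because $X_i$ depends only on $\varepsilon_{i+1},\dots,\varepsilon_{i+l}$ and $\rho\le l$. A second application of Lemma 3.2 shows that their average $E^*X_U$ has $L^p$ norm $O\{(l/N_1)^{1/2}\}=O(h_0^{1/2})$. By (3.8), this average is $o_p(1)$ simultaneously for all $J$. In view of (3.5) and (3.7),

$$\max_{J\subseteq\{1,\dots,l\}}\big|E^*\{\varepsilon(U+J)^2\}-\sigma_n^2|J|\big|=o_p(\rho l).$$

Now $\varepsilon^*(J)-E^*\varepsilon^*(J)$ differs from $\varepsilon(U+J)$ by $e(U+J)-E^*\varepsilon^*(J)$. The conditional $L^2$ norm of this difference is at most

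$$l\Big\{\Big(N_1^{-1}\sum\nolimits'e_i^2\Big)^{1/2}+M\Big\}=O_p(lh_0^2)=o_p\{(\rho l)^{1/2}\},$$

by (3.9), (3.10) and (3.7). Since $\sigma_n^2|J|=O(\rho l)$, the triangle inequality yields

$$\max_{J\subseteq\{1,\dots,l\}}|Q^*(1_J)|=o_p(\rho l),\qquad\text{where }\ Q^*(a)=\operatorname{var}^*\Big(\sum a_i\varepsilon_i^*\Big)-\sigma_n^2\sum a_i^2. \tag{3.12}$$

The resampled blocks are conditionally independent and identically distributed. So for any interval $J$, the value $Q^*(1_J)$ is a sum of terms covered by (3.12), one for each block that $J$ meets. An interval within the window meets $O(nh_0/l)$ blocks, and hence has $Q^*(1_J)=o_p(\rho nh_0)$. Lemma 3.1 and (3.2) now give

$$\operatorname{var}^*\hat m^*(x)-\sigma_n^2\sum w_i^2=Q^*(w)=(nh_0)^{-2}\,o_p(\rho nh_0)=o_p(h_0^4).$$

Comparing this with (3.6) and adding the squared biases proves (2.5), with the supremum taken over $T_n$.

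Finally, (2.3) and the continuity of $m''$ give $N^{-1}\sum'\mathrm{MSE}(x_i)=\mathrm{MISE}+o(h_0^4)$. Averaging (2.5) over the design points in $\mathscr I$ therefore proves (2.6). □

**Proof of Theorem 2.3.** By symmetry, we consider only the left endpoint. For $0\le x\le\frac12$, the Riemann sums in Lemma 3.3 give $\mu_k=\nu_k(x/t)+O\{(nt)^{-1}\}$. The function $D$ is continuous, nonzero and eventually constant on $[0,\infty)$, so it is bounded away from zero. Thus (3.4) shows that (3.2) holds up to the endpoint. It also shows that $S_t$ reproduces linear functions up to a factor $1+O\{(nt)^{-4}\}$.

Consequently the bias is $O(h_0^2)$, (3.6) holds, and $\mathrm{MSE}=O(h_0^4)$ on all of $[0,1]$. Steps 1 and 3 and the bound (3.11) use nothing more about the weights. So, uniformly on $[0,1]$,

$$\widehat{\mathrm{MSE}}(x)=\operatorname{var}\hat m(x)+\{B(x)+o_p(h_0^2)\}^2+o_p(h_0^4),\qquad B=S_hS_{h_2}m-S_{h_2}m. \tag{3.13}$$

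Step 2 still applies on $T_n$, which proves (2.5) there. The complement of $T_n$ has length $o(1)$, so for (2.6) it remains to show that

$$n^{-1}\sum_{x_i\le3Ah_2}B(x_i)^2=o(h_0^4). \tag{3.14}$$

Put $t=h_2$. Subtracting from $m$ its tangent line at 0 changes $B$ by $O(h_0^{16})$. We may therefore write $m(y)=t^2f(y/t)$, where $f(0)=f'(0)=0$ and $|f''|\le C$. Extend $f$ by zero to the negative axis. By (3.4) and Riemann sums, uniformly in $0\le s\le4A$,

$$S_tm(ts)=t^2F(s)+O(h_0^4),\qquad F=\frac{\nu_2\phi_0-\nu_1\phi_1}{D},\qquad\phi_k(s)=\int u^kK(u)f(s-u)\,du. \tag{3.15}$$

Each $\phi_k'$ is Lipschitz, uniformly in $n$, and each $\nu_k$ is the integral of a function of bounded variation. Hence $F$ is an indefinite integral of a function $F'$ whose variation on $[0,4A]$ is $O(1)$.

For $x_i\le3At$, let $\omega_i$ be the variation of $F'$ on $\{s\ge0:|ts-x_i|\le Ah\}$. On the window about $x_i$, the function $t^2F(y/t)$ is within $Ath\omega_i$ of a linear function. Thus

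$$|B(x_i)|\le Cth\omega_i+O(h_0^4).$$

Now $\max\omega_i=O(1)$, and $\sum\omega_i=O(nh)$ because each point lies in $O(nh)$ windows. The left-hand side of (3.14) is therefore $O(t^2h_0^3+h_0^8)$. This is $o(h_0^4)$ when $t^2=o(h_0)$, which proves (i).

For (ii), we have $f(s)=s^2$ for $s\ge0$, and (3.15) gives

$$F(s)=s^2+\psi(s),\qquad \psi=(\nu_2^2-\nu_1\nu_3)/D.$$

For the stated kernel, $\psi$ is twice continuously differentiable and equals $2\kappa>0$ on $[1,\infty)$. On the other hand, $\psi(0)<0$ by the Cauchy–Schwarz inequality. So $\psi''$ vanishes at 1 but not throughout $(0,1)$, and we may fix $s\in(0,1)$ with $0<|\psi''(s)|<1$.

At $x=sh_2$ we have $x/h\to\infty$, so (3.3) applies with bandwidth $h$. By (3.15) and Taylor's theorem, $B(x)=\kappa h^2\{2+\psi''(s)\}+o(h^2)$, whereas the true bias is $2\kappa h^2+o(h^2)$. It follows from (3.13) that

$$h^{-4}\big\{\widehat{\mathrm{MSE}}(sh_2)-\mathrm{MSE}(sh_2)\big\}\to\kappa^2\psi''(s)\{4+\psi''(s)\}\ne0$$

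in probability. □
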